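# A Short Proof of Superlinear Convergence of the Variable Metric Method for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the local superlinear convergence theorem of Chen, Li and Yang for the variable metric method in multiobjective optimization. First, one mean value estimate shows that the unit step is accepted and that certain balls centered at the iterates are nested. Then convergence, Pareto criticality of the limit and the superlinear rate are read off from these balls. The proof needs no duality theorem, no continuity of the search direction and no upper bound on the matrices. Finally, an example with strongly convex quadratic objectives shows that the Dennis–Moré condition, a standing assumption of the original analysis, cannot be omitted.

**Keywords** Multiobjective optimization · Variable metric method · Dennis–Moré condition · Superlinear convergence

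**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

Consider the unconstrained multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

in which $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ is of class $C^2$. Descent methods that treat (MOP) without preassigned weights go back to Mukai [1] and to Fliege and Svaiter [2]. The Newton method of Fliege, Graña Drummond and Svaiter [3] and the quasi-Newton method of Povalej [4] attach a matrix to each objective, so their subproblems have quadratic constraints. Ansary and Panda [5] used one matrix $B_k$ for all objectives. This gives the cheaper subproblem

$$\min_{d\in\mathbb R^n}\ \max_{i=1,\dots,m}\ \nabla F_i(x_k)^{\mathrm T}d+\tfrac12d^{\mathrm T}B_kd,\tag{1}$$

but they left the rate of convergence open.

Chen, Li and Yang [6] combined (1) with an aggregated Armijo line search. Their main result [6, Theorem 4] is the local superlinear convergence of this method, in the setting of an aggregated Dennis–Moré condition [7]. Their proof is modelled on [3, Theorem 5.1]. It uses strong duality, error bounds for a linear and a quadratic model, estimates of the optimal value of (1), and continuity of the search direction, which is proved with Hausdorff distances. The rate is then obtained by restarting the whole argument with new constants at late iterates.

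Several other local analyses are available. Wang et al. [8] studied the Newton method with majorizing functions, and Prudente and Souza [9] treated BFGS with one matrix per objective. Chen et al. [10] gave a simplified analysis of Newton-type methods for strongly convex objectives, based on an inequality between function values. Closest to our setting, Chen and Yang [11, Theorem 3.1] carried that approach over to a common matrix. They assume that the iterates converge to a point $x^*$, that $F(x^*)\leqslant F(x_k)$, and that unit steps are eventually taken. In [6], the first and third properties are conclusions, and the line search does not enforce the second. This raises a question: how little is needed to prove all of [6, Theorem 4]?

We show that one estimate and one inclusion suffice. The estimate bounds $\|d_{k+1}\|$ in terms of the actual Hessian error $\eta_k$ along the previous direction $d_k$. It implies that the balls with centers $x_k$ and radii $\|d_k\|/(1-q)$ are nested, for a fixed $q<1$. These balls supply the limit and an error bound at every iterate. The rate therefore follows from $\eta_k\to0$, with no restart.

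The ingredients are not new. Testing the new dual problem with the previous multiplier comes from [3, 6]. Nested balls are a classical device for contractions and Newton's method (cf. [12]). The last step, from an error of order $o(\|d_k\|)$ to a superlinear rate, is standard [7, 11]. A bound on the distance to the limit by an aggregated gradient also appears, for cubic regularization, in [13, Theorem 3.7]. The contribution here is the shorter argument built from these ingredients, together with an example showing that the Dennis–Moré condition cannot be dropped.

Sect. 2 fixes the notation and Sect. 3 recalls the method. Sect. 4 contains the complete proof. The example, on which the proof does not depend, is in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf B[x,r]$ for the closed ball with center $x$ and radius $r$. The Jacobian of $F$ is $JF$, and $\Delta_m=\{\lambda\in\mathbb R^m:\lambda_i\geqslant0,\ \sum_i\lambda_i=1\}$. For symmetric matrices, $A\geqslant B$ means that $A-B$ is positive semidefinite.

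**Definition 1** [2] A point $x^*$ is *Pareto critical* for (MOP) if $\max_i\nabla F_i(x^*)^{\mathrm T}u\geqslant0$ for every $u\in\mathbb R^n$. Equivalently, no vector in the range of $JF(x^*)$ has all its components negative.

## 3 Variable Metric Method for MOPs

The method of [6] computes its direction from the dual of (1). We state it with stopping tolerance zero.

**Algorithm 1 (VMM-BFGS)** Choose $x_0\in\mathbb R^n$ and $\sigma,\gamma\in(0,1)$, and set $B_0=I$. For $k=0,1,\dots$ do the following.

1. Take a solution $\lambda^k$ of
$$\min_{\lambda\in\Delta_m}\ \tfrac12\big(JF(x_k)^{\mathrm T}\lambda\big)^{\mathrm T}B_k^{-1}\big(JF(x_k)^{\mathrm T}\lambda\big).\tag{DP}$$

2. With $f_k:=\sum_i\lambda_i^kF_i$, set
$$d_k=-B_k^{-1}\nabla f_k(x_k),\qquad\theta_k=\tfrac12\nabla f_k(x_k)^{\mathrm T}d_k=-\tfrac12d_k^{\mathrm T}B_kd_k.\tag{2}$$
Stop if $\theta_k=0$.

3. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
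$$f_k(x_k+\alpha d_k)-f_k(x_k)\leqslant\sigma\alpha\theta_k.$$

4. Put $s_k=x_{k+1}-x_k$ and $y_k=\nabla f_k(x_{k+1})-\nabla f_k(x_k)$. If $s_k^{\mathrm T}y_k\leqslant0$, set $B_{k+1}=B_k$. Otherwise set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\mathrm T}B_k}{s_k^{\mathrm T}B_ks_k}+\frac{y_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}.\tag{3}$$

As in [6], we consider infinite sequences, so $d_k\neq0$ for all $k$.

**Remark 1** The sign of $\theta_k$ in (2) is that of [6, Eq. (10) and Algorithm 3]. The opposite sign in [6, Algorithm 4] is a misprint.

## 4 Local Superlinear Convergence

The local analysis in [6, Sect. 5] is carried out under the standing assumption [6, Eq. (31)]

$$\lim_{k\to\infty}\frac{\|(\nabla^2f_k(x_k)-B_k)d_k\|}{\|d_k\|}=0.\tag{DM}$$

We measure the same error along the whole step, by

$$\eta_k:=\sup_{0\leqslant t<1}\frac{\|(\nabla^2f_k(x_k+td_k)-B_k)d_k\|}{\|d_k\|}.$$

Since $\lambda^k\in\Delta_m$, the triangle inequality gives

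$$\eta_k\leqslant\sup_{0\leqslant t<1}\max_i\|\nabla^2F_i(x_k+td_k)-\nabla^2F_i(x_k)\|+\frac{\|(\nabla^2f_k(x_k)-B_k)d_k\|}{\|d_k\|}.\tag{4}$$

We first examine a single iteration.

**Lemma 1** *Let $a>0$. If $B_k\geqslant aI$, $B_{k+1}\geqslant aI$ and $\eta_k\leqslant(1-\sigma)a$, then $\alpha_k=1$ and*

$$a\|d_{k+1}\|\leqslant\|\nabla f_k(x_{k+1})\|\leqslant\eta_k\|d_k\|.\tag{5}$$

*Proof* Let $w(t)=\nabla f_k(x_k+td_k)-(1-t)\nabla f_k(x_k)$. Then $w(0)=0$ and, by (2), $w'(t)=(\nabla^2f_k(x_k+td_k)-B_k)d_k$. Hence $\|w(t)\|\leqslant t\eta_k\|d_k\|$ on $[0,1]$. Since $\frac a2\|d_k\|^2\leqslant-\theta_k$, we get

$$f_k(x_k+d_k)-f_k(x_k)=\theta_k+\int_0^1w(t)^{\mathrm T}d_k\,dt\leqslant\theta_k+\frac{\eta_k}2\|d_k\|^2\leqslant\sigma\theta_k.$$

Thus $\alpha_k=1$ and $\nabla f_k(x_{k+1})=w(1)$, which gives the second inequality in (5). For the first, note that $w(1)=JF(x_{k+1})^{\mathrm T}\lambda^k$. The vector $\lambda^k$ is feasible for (DP) at iteration $k+1$, whose optimal value is $\frac12d_{k+1}^{\mathrm T}B_{k+1}d_{k+1}$ by (2). Therefore

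$$a\|d_{k+1}\|^2\leqslant d_{k+1}^{\mathrm T}B_{k+1}d_{k+1}\leqslant w(1)^{\mathrm T}B_{k+1}^{-1}w(1)\leqslant\frac1a\|w(1)\|^2.\qquad\square$$

We can now prove the theorem of Chen, Li and Yang, with their constants.

**Theorem 1** *Let $\{x_k\}$ be generated by VMM-BFGS. Let $V\subset\mathbb R^n$, $k_0\in\mathbb N$ and $a,r,\delta,\epsilon>0$ satisfy*

- (a) $B_k\geqslant aI$ *for all* $k$;
- (b) $\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\leqslant\epsilon/2$ *for all $i$ and all $x,y\in V$ with* $\|x-y\|<\delta$;
- (c) $\|(\nabla^2f_k(x_k)-B_k)(y-x_k)\|\leqslant\frac\epsilon2\|y-x_k\|$ *for all $k\geqslant k_0$ and* $y\in V$;
- (d) $q:=\epsilon/a\leqslant1-\sigma$;
- (e) $\mathbf B[x_{k_0},r]\subset V$;
- (f) $\|d_{k_0}\|\leqslant\min\{\delta,r(1-q)\}$.

*Then the following hold for every $k\geqslant k_0$:*

- (i) $\|x_k-x_{k_0}\|\leqslant\dfrac{1-q^{k-k_0}}{1-q}\|d_{k_0}\|$;
- (ii) $\|d_k\|\leqslant q^{k-k_0}\|d_{k_0}\|$;
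- (iii) $\alpha_k=1$;
- (iv) $\|d_{k+1}\|\leqslant q\|d_k\|$.

*In addition, $\{x_k\}$ converges to a Pareto critical point $x^*$. Under the standing assumption* (DM), *the convergence is superlinear:*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof* Put $D_k=\mathbf B\big[x_k,\|d_k\|/(1-q)\big]$. By (e) and (f), $D_{k_0}\subset V$.

Suppose that $k\geqslant k_0$ and $D_k\subset D_{k_0}$. Then $[x_k,x_k+d_k]\subset D_k\subset V$, and comparing radii gives $\|d_k\|\leqslant\|d_{k_0}\|\leqslant\delta$. So (4), (b) and (c) with $y=x_k+d_k$ yield $\eta_k\leqslant\epsilon$. By (a) and (d), Lemma 1 applies and gives (iii) and (iv). Consequently

$$\|x_{k+1}-x_k\|+\frac{\|d_{k+1}\|}{1-q}\leqslant\frac{\|d_k\|}{1-q},\qquad\text{that is,}\qquad D_{k+1}\subset D_k.$$

By induction, all of this holds for every $k\geqslant k_0$. Iterating (iv) gives (ii), and summing the steps gives (i). The nested closed balls $D_k$ shrink to a point $x^*$, and $x_k\to x^*$.

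For any $u\in\mathbb R^n$, (5) gives

$$\max_i\nabla F_i(x_{k+1})^{\mathrm T}u\geqslant\nabla f_k(x_{k+1})^{\mathrm T}u\geqslant-\epsilon\|d_k\|\|u\|.$$

Letting $k\to\infty$ shows that $x^*$ is Pareto critical.

Finally, $x^*\in D_{k+1}$ and (5) give

$$(a-\epsilon)\|x_{k+1}-x^*\|\leqslant a\|d_{k+1}\|\leqslant\eta_k\|d_k\|\leqslant\eta_k\big(\|x_k-x^*\|+\|x_{k+1}-x^*\|\big).\tag{6}$$

Both terms on the right of (4) tend to zero, the first by continuity of the Hessians at $x^*$ and the second by (DM). So $\eta_k<a-\epsilon$ for large $k$. For such $k$ we have $x_k\neq x^*$, since otherwise (6) would give $x_{k+1}=x_k$. Rearranging (6), we obtain

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\leqslant\frac{\eta_k}{a-\epsilon-\eta_k}\longrightarrow0.\qquad\square\tag{7}$$

**Remark 2** The hypotheses of [6, Theorem 4] imply (a)–(f). That statement also requires $B_k\leqslant bI$, and it has strict inequalities in (b) and (c), the latter necessarily meant for $y\neq x_k$. Our proof never uses (3), so Theorem 1 holds for any symmetric matrices $B_k$ satisfying its hypotheses.

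**Remark 3** Three parts of the proof in [6] are removed altogether.

1. The KKT conditions and strong duality for (1) are not used. Only the minimality of $\lambda^{k+1}$ in (DP) matters.
2. The characterization of criticality by a vanishing direction, the continuity of that direction [6, Lemma 1], and the passage to a convergent subsequence of $\{B_k\}$ are not used. We need only that a maximum is at least an average.
3. There is no restart. The restart in [6] invokes (c) with arbitrarily small constants for all $y$ near $x_k$, which amounts to $\|\nabla^2f_k(x_k)-B_k\|\to0$. Condition (DM) controls only the direction $d_k$, and this is all that (7) requires.

## 5 Role of the Dennis–Moré Condition

In [6], (DM) is imposed at the start of the local analysis and is not repeated in the list (a)–(f). One may therefore ask whether (a)–(f) and the BFGS formula already force a superlinear rate. The next example shows that they do not.

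**Example 1** Let $n=2$, let $m\geqslant3$ be odd, and put $\varphi=\frac\pi2-\frac\pi{2m}$ and $\kappa=\cot\varphi=\tan\frac\pi{2m}$. Define $p>0$ by $5p+3p^3=2\kappa$. Then $p<\frac14$, and $p\to0$ as $m\to\infty$. Set

$$Q=\sin\varphi\begin{pmatrix}\kappa&1\\-1&\kappa\end{pmatrix},\qquad A=\begin{pmatrix}1&p\\p&\frac43+p^2\end{pmatrix},\qquad B^\pm=\begin{pmatrix}1&\pm p\\\pm p&1+2p\kappa\end{pmatrix},$$

$$z=(2+3p^2,\,-3p)^{\mathrm T},\qquad s=(-2,\,0)^{\mathrm T}.$$

The matrices $A$ and $B^\pm$ are positive definite. The matrix $Q$ is the clockwise rotation through $\varphi$, so $Q^m=\pm I$. Direct multiplication gives

$$Az=-B^-s,\qquad As=B^+s,\qquad QB^-=B^+Q,\qquad z+s=\rho Qz,\tag{8}$$

where $\rho=\|z+s\|/\|z\|\in(0,1)$. For the last identity, the definition of $p$ makes both $z+s$ and $Qz$ positive multiples of $(p,-1)^{\mathrm T}$. Consider the objectives

$$F_i(x)=\tfrac12x^{\mathrm T}Q^iAQ^{-i}x,\qquad i=1,\dots,m,$$

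so that $\nabla^2F_m=A$. We first run the method from $x_0=z$ with $B_0=B^-$, and afterwards normalize $B_0$.

*The multiplier.* Let $1\leqslant i<m$ and $\omega=i\varphi$. Since $(m-1)/2$ and $m$ are coprime, $\omega$ is a multiple of $\pi/m$ but not of $\pi$. Hence

$$|\cot\omega|\leqslant\cot\frac\pi m\leqslant\frac1{2\kappa}\leqslant\frac1{5p}.$$

With $h=\frac16+\frac{p^2}2$, the first row of $Q^iAQ^{-i}-A$ is $2\sin^2\omega\,(h+p\cot\omega,\ h\cot\omega-p)$. Therefore

$$\begin{aligned}-s^{\mathrm T}(\nabla F_i(z)-Az)&=4\sin^2\omega\,\Big[h(2+3p^2)+3p^2+\tfrac32p(1+p^2)\cot\omega\Big]\\&\geqslant4\sin^2\omega\,\Big[\tfrac13-\tfrac3{10}(1+p^2)\Big]>0.\end{aligned}$$

By (8), $-s$ is the gradient of the convex function $v\mapsto\frac12v^{\mathrm T}(B^-)^{-1}v$ at $v=Az=\nabla F_m(z)$. So $\lambda^0=(0,\dots,0,1)$ is the unique solution of (DP), and $f_0=F_m$, $d_0=s$.

*The step and the update.* We have $F_m(z+s)-F_m(z)=-2=\theta_0$, so $\alpha_0=1$ and $x_1=\rho Qz$. Also $y_0=As=B^+s$ and $s^{\mathrm T}y_0=4$, so (3) and (8) give

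$$B_1=B^--\begin{pmatrix}1&-p\\-p&p^2\end{pmatrix}+\begin{pmatrix}1&p\\p&p^2\end{pmatrix}=B^+=QB^-Q^{-1}.$$

The objectives are homogeneous quadratics, and the rotation $Q$ permutes them. Thus an iteration commutes with the map $(x,B)\mapsto(\rho Qx,QBQ^{-1})$, and for all $k$

$$x_k=\rho^kQ^kz,\qquad B_k=Q^kB^-Q^{-k},\qquad\nabla^2f_k=Q^kAQ^{-k}.$$

*Normalization.* Let $S=(B^-)^{1/2}$, and put $\tilde F_i(x)=F_i(S^{-1}x)$, $\tilde x_k=Sx_k$ and $\tilde B_k=S^{-1}B_kS^{-1}$. This substitution preserves (DP), (2), the line search and (3), and it gives $\tilde B_0=I$. Hence $\{\tilde x_k\}$ is generated by Algorithm 1 for $\tilde F$. As $m\to\infty$, we have $B^-\to I$ and $S\to I$, so

$$\sup_k\|\tilde B_k-I\|\to0,\qquad\sup_k\|\nabla^2\tilde f_k-\tilde B_k\|\leqslant\|S^{-1}\|^2\|A-B^-\|\to\tfrac13.$$

Fix a sufficiently large odd $m$. Then (a)–(f) hold with $V=\mathbb R^2$, $k_0=0$, $a=0.9$, $\epsilon=0.8$, $\sigma=0.1$ and sufficiently large $r$ and $\delta$. They also hold in the stricter form of Remark 2, with $b=1.1$. Yet $\tilde x_k\to0$ only linearly, because

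$$\frac{\|\tilde x_{k+1}\|}{\|\tilde x_k\|}\geqslant\frac{\rho}{\|S\|\,\|S^{-1}\|}>0\qquad\text{for all }k.$$

## 6 Conclusions

We have proved the local superlinear convergence theorem of [6] directly from the definition of the algorithm. The analysis has three features.

1. It consists of one mean value estimate, one comparison of multipliers and one inclusion of balls.
2. It keeps every constant of [6, Theorem 4], drops the upper bound on $B_k$, and gives the explicit bound (7) on the error ratio.
3. It uses (DM) only for the rate, where Example 1 shows that (DM) cannot be omitted.

In Example 1, all gradients vanish at the limit and the multipliers cycle through the vertices of $\Delta_m$. It would be useful to find a modified common update that enforces (DM) at such degenerate points.
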